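# The price of data-free dimension reduction in Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The informed subspace of a Bayesian inverse problem can be built for the observed data, or offline, before any data are available. This paper determines what the second option loses. We consider Gaussian priors, Gaussian noise and arbitrary bounded forward models, and we compare with an oracle that picks the best subspace for each data set. We show that subspaces of the form $V_0+\operatorname{span}\{A_1^\top y,\dots,A_k^\top y\}$, with $V_0$ and the matrices fixed offline, match the expected Kullback–Leibler error of the oracle up to constant factors in rank and error. For subspaces that ignore the data $y$ entirely, an oracle rate $r^{-s}$ with $s>1$ implies the rate $r^{-(s-1)/2}$. Likewise, observing the data can at most square the eigenvalues in the usual spectral error bound. Both exponents are sharp, and no constant depends on the parameter or data dimension. The constants grow exponentially with the squared signal-to-noise ratio, and we show that this is unavoidable in the error comparisons.

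## 1. Introduction

In many Bayesian inverse problems, the data $y\in\mathbb R^m$ change the distribution of the parameter $x\in\mathbb R^d$ along only a few directions. Likelihood-informed and active subspace methods [4, 5, 14] look for these directions and leave the others to the prior. For a standard Gaussian prior, Zahm, Cui, Law, Spantini and Marzouk [16] use the leading eigenvectors of

$$H(y)=\int \nabla\log\mathcal L^y\,(\nabla\log\mathcal L^y)^\top\,\mathrm d\pi^y_{\rm pos},$$

where $\mathcal L^y$ is the likelihood and $\pi^y_{\rm pos}$ the posterior. They bound the Kullback–Leibler (KL) error by half the sum of the discarded eigenvalues. This matrix has to be recomputed from posterior samples for every data set. Cui and Zahm [7] replace it by its average $H=\mathbb E[H(Y)]$ over the data, which is the prior mean of the Fisher information and is available offline.

The data-free approach has since been extended to data reduction [1], and its error bound has been sharpened [12]. Bouillon and Dunbar [3] interpolate between $H$ and $H(y)$ by tempering. Cui and Tong [6] compare prior and posterior averages of the gradient for one fixed data set. These results do not limit how much better a subspace can be when it is allowed to depend on the data. In the experiments of [7] the gap is modest. We ask how large it can be, and what a subspace has to know about the data to close it.

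Let $\mathcal E_r^{\rm dep}$ be the smallest expected KL error of $r$-dimensional subspaces that depend arbitrarily on $y$. Let $\mathcal E_r^{\rm free}$ be that of a fixed subspace. Between the two we introduce the error $\mathcal E^{\rm lin}_r$ of *data-linear* subspaces

$$V(y)=V_0+\operatorname{span}\{A_1^\top y,\dots,A_k^\top y\},\qquad \dim V_0+k\le r,\tag{1}$$

where $V_0$ and $A_a\in\mathbb R^{m\times d}$ are chosen offline. Suppose that the noise is Gaussian and that the forward model is bounded by $B$ in units of the noise. Our main results are

$$\mathcal E^{\rm lin}_{Cr}\le C_B\,\mathcal E_r^{\rm dep},\tag{2}$$

$$\mathcal E^{\rm free}_{Cr}\le C_B^{1/2}\sum_{j\ge0}\big(2^jr\,\mathcal E^{\rm dep}_{2^jr}\big)^{1/2},\tag{3}$$

$$\sum_{i>Cr}\frac{\lambda_i(H)^2}{1+\lambda_i(H)}\le C_B\,\mathbb E\sum_{i>r}\lambda_i(H(Y)).\tag{4}$$

Throughout, $C$ is a universal constant that may change from line to line, $C_B=C(1+B^2)e^{B^2/2}$, and $\lambda_i$ is the $i$-th largest eigenvalue. Inequalities (2) and (3) compare true errors and require no smoothness.

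Squared eigenvalues are known to appear in the linear Gaussian case, see the illustrative example in [16, Section 2]. Inequality (4) says that no bounded nonlinear model gains more than this from the data. To our knowledge, no comparison of the type (2)–(4) was available for nonlinear models.

Section 2 fixes the setting. Section 3 contains the structural result behind all three inequalities: if the oracle is accurate, then the forward model is nearly affine outside one fixed low-dimensional subspace. Section 4 proves (2), and Section 5 proves (3) and (4). Section 6 treats small noise and non-Gaussian priors. Section 7 gives examples that establish sharpness and show the role of the assumptions.

## 2. Problem setting

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm, and $\|\cdot\|$ for the $L^2$ norm under the prior.

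**Assumption 2.1.** The data are $Y=G(X)+\xi$, where $X\sim\gamma_d$ and $\xi\sim\gamma_m$ are independent, $G$ is Borel, and $|G(x)|\le B$ for all $x$.

General Gaussian priors and noises reduce to this case by whitening. A prior that is a pushforward of $\gamma_d$ is covered after prior normalization [7, Section 7.3], which does not change $B$. We call $G$ *regular* if it is continuously differentiable with square-integrable Jacobian $\nabla G$. In that case $H=\mathbb E[\nabla G^\top\nabla G]$, and we set $b_r=\mathbb E\sum_{i>r}\lambda_i(H(Y))$.

For a vector-valued function $F$, write $F_y=\langle y,F\rangle$. The likelihood relative to $\gamma_m$ is

$$\mathcal L^y=\exp(\ell^y),\qquad \ell^y=G_y-q,\qquad q=\tfrac12|G|^2.$$

The data have law $Z\gamma_m$, where $Z(y)=\int\mathcal L^y\,\mathrm d\gamma_d$.

For a subspace $V$, let $P_V$ be the orthogonal projector, $Q_V=I-P_V$, and $E_V$ the prior conditional expectation given $P_Vx$. Among approximate likelihoods that depend only on $P_Vx$, the function $E_V\mathcal L^y$ minimizes the KL divergence of the posterior from its approximation [16]. The minimum is

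$$D(y,V)=\frac1{Z(y)}\int\mathcal L^y\log\frac{\mathcal L^y}{E_V\mathcal L^y}\,\mathrm d\gamma_d,$$

and it decreases when $V$ grows. For $r\ge1$, we define $\mathcal E_r^{\rm dep}$, $\mathcal E_r^{\rm lin}$ and $\mathcal E_r^{\rm free}$ as the infimum of $\mathbb E[D(Y,V(Y))]$ over maps $y\mapsto V(y)$ with $\dim V(y)\le r$ that are respectively Borel, of the form (1), and constant. Thus

$$\mathcal E_r^{\rm dep}\le\mathcal E_r^{\rm lin}\le\mathcal E_r^{\rm free}.$$

We use two known bounds. First, for any prior, replacing $G$ by $\widehat G$ gives a posterior that satisfies [7, Proposition 4.1]

$$\mathbb E\,D_{\rm KL}(\pi^Y_{\rm pos}\|\widehat\pi^Y_{\rm pos})\le\tfrac12\|G-\widehat G\|^2.\tag{5}$$

Second, for the prior $\gamma_d$ and with $\bar x(y)$ the posterior mean, we have [12, 16]

$$\tfrac12|Q_V\bar x(y)|^2\le D(y,V)\le\tfrac12\operatorname{trace}(Q_VH(y)).\tag{6}$$

The upper bound needs a continuously differentiable likelihood. The lower bound holds for any likelihood, because $D(y,V)$ dominates the divergence of the posterior law of $Q_Vx$ from the standard Gaussian.

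Finally, expand $F\in L^2(\gamma_d;\mathbb R^m)$ in orthonormal Hermite polynomials $h_\alpha$, in coordinates adapted to $V\oplus V^\perp$. Let $k_V(\alpha)$ be the degree of $h_\alpha$ in the variables of $V^\perp$. Collecting the terms with $k_V=0$, $k_V=1$ and $k_V\ge2$ gives the orthogonal decomposition

$$F=E_VF+E_V[F\,(Q_Vx)^\top]\,x+R_VF.$$

For the forward model, we write it as

$$G=g_V+A_Vx+R_VG.\tag{7}$$

Here $g_V$ and $A_V$ are functions of $P_Vx$, with $A_VP_V=0$. Bessel's inequality gives $\|A_V\|_F\le B$.

Summing over components, $\|Q_V\nabla F\|^2=\sum_\alpha k_V(\alpha)|\widehat F_\alpha|^2$. Both $\|R_VF\|$ and $\|Q_V\nabla R_VF\|$ decrease when $V$ grows. Rotations act strongly continuously on $L^2(\gamma_d)$ and on the Sobolev space $H^1(\gamma_d)$, so the minima of these quantities over subspaces of bounded dimension are attained.

## 3. Structure of reducible forward models

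### 3.1. From the posterior to the forward model

For a scalar function $f$, define the ridge approximation errors

$$\Delta_r(f)=\min_{\dim V\le r}\|f-E_Vf\|^2,\qquad \Delta'_r(f)=\min_{\dim V\le r}\|Q_V\nabla f\|^2.$$

From now on, $\zeta\sim\gamma_m$. The oracle only has to be accurate where the posterior has mass. By combining its answers for six data sets, we obtain accuracy under the whole prior.

**Proposition 3.1.** Under Assumption 2.1, both $\mathbb E\Delta_{6r}(G_\zeta)$ and $\Delta_{6r}(q)$ are at most $144e^{B^2/2}\mathcal E_r^{\rm dep}$. Every fixed subspace $V$ satisfies

$$\|G-E_VG\|^2\le144e^{B^2/2}\,\mathbb E D(Y,V).\tag{8}$$

If $G$ is regular, both $\mathbb E\Delta'_{6r}(G_\zeta)$ and $\Delta'_{6r}(q)$ are at most $36e^{B^2/2}b_r$.

*Proof.* See Appendix A. ∎

### 3.2. Conditionally affine structure

Random combinations $F_\zeta$ can be ridge functions without $F$ being close to one. For $F(x)=\phi(x_1)Ax$, each $F_\zeta$ depends only on $x_1$ and $\langle A^\top\zeta,x\rangle$, whatever the rank of $A$. The next result shows that such affine dependence is the only obstruction.

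**Proposition 3.2.** For every $F\in L^2(\gamma_d;\mathbb R^m)$ and $r\ge1$, there is a subspace $V$ with $\dim V\le64r$ and

$$\|R_VF\|^2\le432\,\mathbb E\Delta_r(F_\zeta).$$

If $F\in H^1(\gamma_d;\mathbb R^m)$, there is also a subspace $V$ with $\dim V\le64r$ and $\|Q_V\nabla R_VF\|^2\le432\,\mathbb E\Delta'_r(F_\zeta)$.

*Proof.* See Appendix B. ∎

For a linear map $S$, let $\tau_r(S)$ be its squared Hilbert–Schmidt distance to the maps of rank at most $r$. Applied to bilinear functions, Proposition 3.2 gives an approximate form of Flanders' block structure for spaces of matrices of bounded rank [8]. It is also related to the row and column decomposition in the noncommutative Khintchine inequalities [13].

**Corollary 3.3.** Let $S_1,\dots,S_m:\mathcal U\to\mathcal W$ be linear maps between Euclidean spaces, and let $S_\zeta=\sum_j\zeta_jS_j$. There are subspaces $U\subset\mathcal U$ and $W\subset\mathcal W$ of dimension at most $128r$ such that

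$$\sum_j\|Q_WS_jQ_U\|_F^2\le432\,\mathbb E\tau_r(S_\zeta).$$

*Proof.* Put $F_j(u,w)=\langle w,S_ju\rangle$. The truncated singular value decomposition gives $\Delta_{2r}(F_\zeta)\le\tau_r(S_\zeta)$. Take $V\subset\mathcal U\oplus\mathcal W$ from Proposition 3.2 with rank $2r$, and let $U,W$ be its projections on the two summands. Then $V\subset U\oplus W$, and $R_{U\oplus W}F_j=\langle w,Q_WS_jQ_Uu\rangle$. ∎

The term $q$ of the log-likelihood controls the size of the affine part.

**Proposition 3.4.** Under Assumption 2.1, every subspace $V$ satisfies

$$\mathbb E\big[|A_V^\top g_V|^2+\|A_V^\top A_V\|_F^2\big]\le4\|q-E_Vq\|^2+81B^2\|R_VG\|^2.$$

*Proof.* See Appendix C. ∎

**Corollary 3.5.** Under Assumption 2.1, there is a subspace $V_r$ of dimension at most $390r$ such that every $V\supset V_r$ satisfies

$$(1+B^2)\|R_VG\|^2+\mathbb E\big[|A_V^\top g_V|^2+\|A_V^\top A_V\|_F^2\big]\le C_B\,\mathcal E_r^{\rm dep}.\tag{9}$$

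If $G$ is regular, there is a subspace $V$ of dimension at most $390r$ with

$$\|Q_V\nabla R_VG\|^2+\mathbb E\|A_V^\top A_V\|_F^2\le C_B\,b_r.\tag{10}$$

*Proof.* Apply Proposition 3.2 to $G$ with rank $6r$. Add a subspace attaining $\Delta_{6r}(q)$, respectively $\Delta'_{6r}(q)$, and use Propositions 3.1 and 3.4. For (10), also use $\|R_VG\|\le\|Q_V\nabla R_VG\|$ and $\|q-E_Vq\|\le\|Q_V\nabla q\|$, which follow from the Hermite expansion. ∎

## 4. Dimension reduction via data-linear subspaces

We first derive an error bound for subspaces of the form (1) that involves only prior expectations.

Let $V$ be a subspace. Let $g$ and $\widetilde A$ be square-integrable functions of $P_Vx$, with values in $\mathbb R^m$ and $\mathbb R^{m\times d}$, such that $\widetilde AP_V=0$. Define $\widetilde\pi^y_{\rm pos}\propto e^{\widetilde\ell^y}\gamma_d$ by

$$\widetilde\ell^y=\langle y,g+\widetilde Ax\rangle-\tfrac12|g|^2-\tfrac12|\widetilde A^\top y|^2.\tag{11}$$

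**Proposition 4.1.** Under Assumption 2.1,

$$\mathbb E\,D_{\rm KL}(\pi^Y_{\rm pos}\|\widetilde\pi^Y_{\rm pos})\le\tfrac12\|G-g-\widetilde Ax\|^2+\tfrac12\|\widetilde A^\top G\|^2.\tag{12}$$

Suppose in addition that

$$\widetilde AQ_U=\sum_{a=1}^kw_aA_a\tag{13}$$

for a subspace $U$, constant matrices $A_a$ and scalar functions $w_a$ of $P_Vx$. Then the right-hand side of (12) also bounds $\mathbb ED(Y,V(Y))$, where $V(y)=V+U+\operatorname{span}\{A_1^\top y,\dots,A_k^\top y\}$.

*Proof.* Integrating $e^{\widetilde\ell^y}$ over $Q_Vx$ gives $\exp(\langle y,g\rangle-\frac12|g|^2)$. Hence $\widetilde Z(y)=\int e^{\widetilde\ell^y}\mathrm d\gamma_d$ is a probability density relative to $\gamma_m$. The left-hand side of (12) equals

$$\mathbb E\big[\ell^Y(X)-\widetilde\ell^Y(X)\big]-D_{\rm KL}(Z\gamma_m\|\widetilde Z\gamma_m).$$

Write $\widetilde G=g+\widetilde Ax$. Given $X$, the mean of $\ell^Y-\widetilde\ell^Y$ is

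$$\tfrac12|G|^2-\langle G,\widetilde G\rangle+\tfrac12|g|^2+\tfrac12\|\widetilde A\|_F^2+\tfrac12|\widetilde A^\top G|^2.$$

Since $\mathbb E[|g|^2+\|\widetilde A\|_F^2]=\|\widetilde G\|^2$, this proves (12). Under (13),

$$\langle y,\widetilde Ax\rangle=\langle y,\widetilde AP_Ux\rangle+\sum_aw_a\langle A_a^\top y,x\rangle.$$

Thus $\widetilde\ell^y$ depends only on $P_{V(y)}x$, and the last claim follows from the minimality of $D(y,V(y))$. ∎

For $\widetilde A=0$, inequality (12) is the reduced forward model bound of [7]. With the additional freedom in $\widetilde A$, the bound can be made comparable to the error of the oracle.

**Theorem 4.2.** Under Assumption 2.1, for every $r\ge1$ one can choose $V,U,g,\widetilde A$ satisfying (13), with $\dim V+\dim U+k\le1926r$, so that the right-hand side of (12) is at most $C_B\mathcal E_r^{\rm dep}$. In particular,

$$\mathcal E^{\rm lin}_{1926r}\le C_B\,\mathcal E^{\rm dep}_r.$$

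*Proof.* Take $V=V_r$ from Corollary 3.5, and put $g=g_V$ and $A=A_V$. For a scalar function $f$, consider the linear map

$$S(f):V^\perp\to L^2(\gamma_d),\qquad u\mapsto E_V[f\,\langle u,x\rangle].$$

Bessel's inequality gives $\|S(f)\|_F\le\|f\|$. If $f=E_{V'}f$, then $S(f)$ vanishes on $V^\perp\cap V'^\perp$, so its rank is at most $\dim V'$. Therefore $\tau_{6r}(S(f))\le\Delta_{6r}(f)$ for every $f$.

Apply Corollary 3.3 with rank $6r$ to the maps $S_j=S(G_j):u\mapsto(Au)_j$, taking for $\mathcal W$ the sum of their ranges. We obtain $U\subset V^\perp$ and a space $W$ of functions of $P_Vx$, both of dimension at most $768r$. Let $w_1,\dots,w_k$ be an orthonormal basis of $W$, and set

$$A_a=\mathbb E[w_aA]\,Q_U,\qquad\widetilde A=AP_U+\sum_aw_aA_a.$$

Then $\widetilde AP_V=0$ and (13) holds. By Proposition 3.1,

$$\mathbb E\|A-\widetilde A\|_F^2=\sum_j\|Q_WS_jQ_U\|_F^2\le432\,\mathbb E\Delta_{6r}(G_\zeta)\le Ce^{B^2/2}\mathcal E_r^{\rm dep}.\tag{14}$$

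By orthogonality in (7),

$$\|G-g-\widetilde Ax\|^2=\|R_VG\|^2+\mathbb E\|A-\widetilde A\|_F^2.$$

Moreover, $\widetilde A^\top G=A^\top(g+Ax)+A^\top R_VG+(\widetilde A-A)^\top G$. Hence

$$\tfrac13\|\widetilde A^\top G\|^2\le\mathbb E\big[|A^\top g|^2+\|A^\top A\|_F^2\big]+B^2\|R_VG\|^2+B^2\,\mathbb E\|A-\widetilde A\|_F^2.$$

Every term is bounded by (9) or (14). ∎

The posterior defined by (11) is easy to sample. Its marginal on $V$ is that of the reduced forward model $g$, and its conditional on $V^\perp$ is a shifted prior.

> **Algorithm 1: data-linear dimension reduction.**
>
> *Offline phase.* Choose $V$, $U$, $g$ and $\widetilde A$ satisfying (13) so that the bound (12) is below the tolerance.
>
> *Online phase, given $y$.*
> 1. Sample $x_V\in V$ from the density proportional to $\exp(-\frac12|y-g(x_V)|^2-\frac12|x_V|^2)$.
> 2. Draw an independent standard Gaussian $x_\perp\in V^\perp$.
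> 3. Return $x_V+x_\perp+\widetilde A(x_V)^\top y$.

**Remark 4.3.** Let $c_r$ be the infimum of the bound (12) subject to (13) and $\dim V+\dim U+k\le r$. Then $\mathcal E_r^{\rm dep}\le c_r$ and $c_{1926r}\le C_B\mathcal E_r^{\rm dep}$. The error of the oracle is thus estimated from both sides by a least-squares problem that involves no data. This problem is nonconvex, and we do not claim an efficient algorithm for its global solution. The numerical constants have not been optimized.

## 5. Dimension reduction via data-free subspaces

A fixed subspace cannot follow the shift $\widetilde A^\top y$. We now quantify the resulting loss.

### 5.1. Approximation errors

**Theorem 5.1.** Under Assumption 2.1, for every $r\ge1$,

$$\mathcal E^{\rm free}_{390r}\le C_B^{1/2}\sum_{j\ge0}\big(2^jr\,\mathcal E^{\rm dep}_{2^jr}\big)^{1/2}.$$

*Proof.* Let $U_j=V_r+V_{2r}+\dots+V_{2^jr}$, using the subspaces of Corollary 3.5 and choosing $V_n=\mathbb R^d$ for $n\ge d$. The numbers $v_j=\|G-E_{U_j}G\|^2$ vanish for large $j$.

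Let $P_j$ be the projector on $U_{j+1}\cap U_j^\perp$. Its rank is at most $780\cdot2^jr$. Decomposition (7) for $U_j$ gives

$$v_j-v_{j+1}=\|E_{U_{j+1}}(A_{U_j}x+R_{U_j}G)\|^2\le\mathbb E\operatorname{trace}(P_jA_{U_j}^\top A_{U_j})+\|R_{U_j}G\|^2.$$

The trace is at most $(\operatorname{rank}P_j)^{1/2}\|A_{U_j}^\top A_{U_j}\|_F$, and $\|R_{U_j}G\|^2\le B\|R_{U_j}G\|$. By (9),

$$v_j-v_{j+1}\le\big(C_B\,2^jr\,\mathcal E_{2^jr}^{\rm dep}\big)^{1/2}.$$

Sum over $j$, and use $\mathcal E_{390r}^{\rm free}\le v_0/2$, which follows from (5). ∎

If $\mathcal E_r^{\rm dep}=O(r^{-s})$ with $s>1$, Theorem 5.1 gives $\mathcal E_r^{\rm free}=O(r^{-(s-1)/2})$, uniformly in $d$ and $m$. If $\mathcal E_r^{\rm dep}=O(e^{-cr^\beta})$ with $c,\beta>0$, the same bound holds for $\mathcal E_r^{\rm free}$ with a smaller $c$. In the second regime, ignoring the data costs only a constant factor in the guaranteed rank.

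### 5.2. Spectral error bounds

In practice, the rank is selected from the spectrum of $H$ or of $H(y)$. The trailing eigenvalue sum is a concave function of the matrix, so $b_r\le\sum_{i>r}\lambda_i(H)$. The next theorem is the converse.

**Theorem 5.2.** If Assumption 2.1 holds and $G$ is regular, then for every $r\ge1$,

$$\sum_{i>390r}\frac{\lambda_i(H)^2}{1+\lambda_i(H)}\le C_B\,b_r.$$

*Proof.* Take $V$ as in (10). We have $(\nabla G)Q_V=A_V+(\nabla R_VG)Q_V$, and $E_V$ annihilates the second term. Hence $Q_VHQ_V=H_1+H_2$, where

$$H_1=\mathbb E[A_V^\top A_V],\qquad H_2\succeq0,\qquad\operatorname{trace}H_2=\|Q_V\nabla R_VG\|^2.$$

The function $\phi(t)=t^2/(1+t)$ is increasing and $1$-Lipschitz on $[0,\infty)$, and $\phi(t)\le t^2$. By eigenvalue interlacing and the inequality $\lambda_i(H_1+H_2)\ge\lambda_i(H_1)$,

$$\sum_{i>\dim V}\phi(\lambda_i(H))\le\sum_i\phi(\lambda_i(H_1+H_2))\le\|H_1\|_F^2+\operatorname{trace}H_2.$$

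Jensen's inequality and (10) conclude the proof. ∎

## 6. Small noise and non-Gaussian priors

### 6.1. Conditionally affine forward models

A large signal-to-noise ratio is often due to a limited number of dominant directions. If the other retained directions are allowed to rotate with the dominant variables, then only the residual signal enters the constant.

**Proposition 6.1.** In Assumption 2.1, replace the bound on $G$ by $|G(x)-g_*(z)|\le B$, where $z=P_{V_*}x$ for some subspace $V_*$ and $g_*$ is Borel. For every $r\ge1$, there are subspaces $V(z)\subset V_*^\perp$ of dimension at most $384r$, and a forward model

$$\widehat G(x)=g(z,z')+A(z,z')(x-z-z'),\qquad z'=P_{V(z)}x,$$

none of which depend on the data, such that

$$\mathbb E\,D_{\rm KL}(\pi^Y_{\rm pos}\|\widehat\pi^Y_{\rm pos})\le Ce^{B^2/2}\,\mathcal E_r^{\rm dep}.$$

*Proof.* Given $z$, the model $G^z=G(z+\cdot)-g_*(z)$ on $V_*^\perp$, with data $Y-g_*(z)$, satisfies Assumption 2.1. Let $V(z)$ minimize $\|R_VG^z\|$ over $\dim V\le384r$. This objective is measurable in $z$ and continuous on compact Grassmannians, so the minimizer can be chosen measurably. Define $\widehat G$ by subtracting $R_{V(z)}G^z$ from $G$ on each fibre.

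Consider any Borel map $y\mapsto W(y)$ with $\dim W(y)\le r$. Let $\varepsilon(z)$ be the expected error of the subspace $Q_{V_*}W(Y)$ in the problem conditioned on $z$. The chain rule for the KL divergence gives

$$\mathbb E\,\varepsilon(P_{V_*}X)=\mathbb ED(Y,V_*+W(Y))\le\mathbb ED(Y,W(Y)).$$

Propositions 3.1 and 3.2 give $\|R_{V(z)}G^z\|^2\le Ce^{B^2/2}\varepsilon(z)$. Integrate over $z$, apply (5), and take the infimum over $W$. ∎

Under $\widehat G$, the data given $(z,z')$ have law $\mathcal N(g,I+AA^\top)$, and the remaining parameters have a Gaussian conditional posterior. Only $\dim V_*+384r$ variables require non-Gaussian sampling. If $V_*$ resolves the forward model to the noise level, meaning $B\le1$, the constant is universal.

Models that are linear in a prescribed block of parameters are studied in [17]. In Proposition 6.1, the existence of such a block follows from the accuracy of the oracle.

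### 6.2. Coordinate selection

For product priors, such as Besov priors, Cui and Zahm [7] also consider subspaces spanned by coordinates. In this class the square-root loss disappears. We identify an index set with the subspace it spans.

**Proposition 6.2.** In Assumption 2.1, replace $\gamma_d$ by any product prior. For every Borel map $y\mapsto I(y)\subset\{1,\dots,d\}$ with $\#I(y)\le r$, there is a fixed set $I_0$ with $\#I_0\le72r$ and

$$\mathbb ED(Y,I_0)\le144e^{B^2/2}\,\mathbb ED(Y,I(Y)).$$

*Proof.* Call the right-hand side $\varepsilon$. The argument of Appendix A does not use the Gaussianity of the prior. It gives a random set $J$ with $\#J\le6r$ and $\mathbb E\|G_\zeta-E_JG_\zeta\|^2\le\varepsilon$. In terms of the ANOVA decomposition $G=\sum_SG^S$, this reads

$$\sum_S\mathbb E\big[\omega_S\mathbf 1_{S\not\subset J}\big]\le\varepsilon,\qquad\omega_S=\|\langle\zeta,G^S\rangle\|^2.$$

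Let $I_0=\{i:\mathbb P(i\in J)>1/12\}$, so that $\#I_0\le72r$. If $S\not\subset I_0$, then $\mathbb P(S\subset J)\le1/12$.

Since $\omega_S$ is a nonnegative Gaussian quadratic form, $\mathbb E\omega_S^2\le3(\mathbb E\omega_S)^2$. For $S\not\subset I_0$, the Cauchy–Schwarz inequality therefore gives $\mathbb E[\omega_S\mathbf 1_{S\subset J}]\le\frac12\mathbb E\omega_S$. Hence

$$\|G-E_{I_0}G\|^2=\sum_{S\not\subset I_0}\mathbb E\omega_S\le2\varepsilon,$$

and (5) applies. ∎

## 7. Examples

### 7.1. Example 1: a saturated linear model

This example shows that the exponents in Theorems 5.1 and 5.2 are sharp. Let $\Lambda=\operatorname{diag}(a_1,\dots,a_d)$, with $a_1\ge\dots\ge a_d>0$ and $\sum a_i\le1$. Set

$$G(x)=\psi(x)\Lambda^{1/2}x,\qquad\psi(x)=(1+x^\top\Lambda x)^{-1/2},$$

so that $B=1$. We have $\nabla G=\psi(I-GG^\top)\Lambda^{1/2}$ and $\psi^2I\preceq I-GG^\top\preceq I$. Jensen's inequality gives $\mathbb E\psi^p\ge2^{-p/2}$ for $p>0$. Consequently, $\Lambda/8\preceq H\preceq\Lambda$.

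The score is

$$\nabla\ell^Y(X)=\psi\,\Lambda^{1/2}Y-\psi^2(1+\langle G,\xi\rangle)\Lambda X.$$

Use the subspace spanned by $\Lambda^{1/2}y$ and the first $r$ coordinates. Together with (6), this yields

$$b_{r+1}\le2\sum_{i>r}a_i^2,\qquad\mathcal E^{\rm dep}_{r+1}\le\mathcal E^{\rm lin}_{r+1}\le\sum_{i>r}a_i^2.$$

For a fixed $V$ of dimension at most $r$, the Hermite terms of degree one give

$$\|G-E_VG\|^2\ge\|\mathbb E[\nabla G]Q_V\|_F^2\ge\tfrac18\sum_{i>r}a_i.$$

By (8), $\mathcal E^{\rm free}_r\ge C^{-1}\sum_{i>r}a_i$.

With $a_i\propto i^{-(s+1)/2}$, $s>1$ and $d\ge2r$, we obtain $\mathcal E^{\rm dep}_r\lesssim r^{-s}$ and $\mathcal E_r^{\rm free}\gtrsim r^{-(s-1)/2}$. With $a_i=1/d$, we obtain $\mathcal E_r^{\rm dep}\le1/r$ for all $r$, while $\mathcal E_r^{\rm free}\ge C^{-1}$ for $r\le d/2$. The condition $s>1$ is therefore necessary.

### 7.2. Example 2: a switching model

This example shows that the constant must grow exponentially in $B^2$. Let $N=\lceil e^B\rceil$ and $x=(x_0,\dots,x_N)$. Let $J=J(x_0)$ be uniform on $\{1,\dots,N\}$ under the prior. With $e_j$ the canonical vectors, set

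$$G(x)=B\operatorname{sign}(x_J)\,e_J\in\mathbb R^N.$$

Given $y$ and $x_0$, the posterior differs from the prior only in the law of one sign, which costs at most $\log2$. By a union bound, $\widehat J=\arg\max_j|Y_j|$ differs from $J$ with probability at most $Ne^{-B^2/4}$. The subspace $\operatorname{span}\{e_0,e_{\widehat J}\}$ thus gives

$$\mathcal E_2^{\rm dep}\le Ne^{-B^2/4}.$$

We claim that $\liminf_{B\to\infty}\mathcal E_k^{\rm lin}\ge1/\pi$ for every fixed $k$. Take a data-linear map of size $k$, add $e_0$ to it, and put $n=k+1$. Modulo $e_0$, the posterior mean is $\sqrt{2/\pi}\,\mathbb E[G/B\,|\,Y]$. The unit vector $G/B$ can be recovered from $Y$ with probability tending to one. By (6),

$$\mathbb ED(Y,V(Y))\ge\pi^{-1}\big(1-\mathbb E|P_{V(Y)}e_J|^2\big)-o(1).$$

Fix $j$ and all coordinates of $y$ except $t=y_j$. By the Gram determinant formula, $\varphi(t)=|P_{V(y)}e_j|^2$ is, outside a finite set, a ratio $p_1/p_0$ of nonnegative polynomials of degree at most $2n$.

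Remez's inequality [2] states that $\sup_I|p|\le(4|I|/|E|)^{\deg p}\sup_E|p|$ for a measurable subset $E$ of an interval $I$. On $I=[-2B,2B]$, each of $p_0,p_1$ is therefore at least $B^{-4n}$ times its maximum, outside a set of length $16/B$. It follows that $\varphi(\pm B+\xi_j)\le B^{8n}\varphi(\xi_j)$, except with probability $O(1/B)$. Averaging over $j$,

$$\mathbb E|P_{V(Y)}e_J|^2\le O(1/B)+\frac{B^{8n}}N\sum_j\mathbb E|P_{V(\xi)}e_j|^2\le O(1/B)+\frac{nB^{8n}}N\longrightarrow0.$$

The estimate is uniform over data-linear maps, which proves the claim. Whatever fixed factor is allowed in the rank, the constant $C_B$ in Theorems 4.2 and 5.1 must be at least $e^{B^2/4-o(B^2)}$.

### 7.3. Example 3: Poisson data

Theorem 5.1 does not extend to general likelihoods. Keep the prior $\gamma_d$, and observe $2d$ conditionally independent Poisson counts with means $d^{-1}\mathbf 1_{\{\pm x_j>0\}}$. The total count $n$ is Poisson with mean one, and each count reveals the sign of one coordinate. Retaining up to $r$ of these coordinates gives

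$$\mathcal E_r^{\rm dep}\le(\log2)\,\mathbb E(n-r)_+\le\mathbb E\binom n{r+1}=\frac1{(r+1)!}.$$

On the other hand, $\mathbb E[\bar x(Y)\bar x(Y)^\top]=\frac2\pi(1-e^{-1/d})I$. By (6),

$$\mathcal E_r^{\rm free}\ge\tfrac15(1-r/d).$$

The oracle converges superexponentially, uniformly in $d$, while data-free subspaces admit no dimension-independent rate.

## 8. Conclusion

For Gaussian priors, Gaussian noise and bounded forward models, the advantage of a data-dependent subspace comes, up to constants, from a shift of the discarded variables that is linear in the data. This shift can be prepared offline and certified by prior expectations. Omitting it turns the rate $r^{-s}$ into $r^{-(s-1)/2}$ at worst, and costs only constants for coordinate selection. Three questions remain open: an efficient offline minimization of (12), the exact constant between $e^{B^2/4}$ and $e^{B^2/2}$, and the validity of Theorem 4.2 for Poisson data.

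## Appendix A. Proof of Proposition 3.1

Let $\zeta,\eta\sim\gamma_m$ be independent, and put

$$y_j=\cos(j\pi/3)\,\zeta+\sin(j\pi/3)\,\eta,\qquad j\in\mathbb Z/6\mathbb Z.$$

Each $y_j$ has law $\gamma_m$. Moreover, $y_{j+3}=-y_j$ and $y_{j-1}+y_{j+1}=y_j$.

We claim that, for every $v\in\mathbb R^m$ and every affine map $a$ from $\mathbb R^m$ to a Euclidean space,

$$\max\big\{|a(0)|^2,\ |a(\zeta)-a(0)|^2\big\}\le6\sum_je^{\langle y_j,v\rangle}|a(y_j)|^2.\tag{15}$$

Indeed, $\langle y_j,v\rangle=\rho\cos(j\pi/3-\theta)$ for some $\rho\ge0$ and $\theta$. It is therefore nonnegative for three consecutive indices $k-1,k,k+1$. Writing $a_j=a(y_j)$, we have

$$a(0)=a_{k-1}+a_{k+1}-a_k,\qquad a_k-a(0)=2a_k-a_{k-1}-a_{k+1},\qquad a_{k\pm1}-a(0)=a_k-a_{k\mp1}.$$

Up to sign, $\zeta$ is one of $y_{k-1},y_k,y_{k+1}$. The Cauchy–Schwarz inequality gives (15).

For a subspace $V$, let $X,X'$ be prior samples that share their projection on $V$ and are conditionally independent given it. We use the scalar inequalities

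$$s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2,\qquad(e^{s/2}-e^{t/2})^2\ge\tfrac14e^{(s+t)/2}(s-t)^2.$$

With $v=\frac12(G(X)+G(X'))$, they give

$$\begin{aligned}
Z(y)D(y,V)&\ge\big\|\sqrt{\mathcal L^y}-\sqrt{E_V\mathcal L^y}\big\|^2\ge\big\|\sqrt{\mathcal L^y}-E_V\sqrt{\mathcal L^y}\big\|^2\\
&=\tfrac12\,\mathbb E\big(\sqrt{\mathcal L^y(X)}-\sqrt{\mathcal L^y(X')}\big)^2\\
&\ge\tfrac18e^{-B^2/2}\,\mathbb E\big[e^{\langle y,v\rangle}(\ell^y(X)-\ell^y(X'))^2\big].
\end{aligned}$$

Given a Borel map $y\mapsto V(y)$ with $\dim V(y)\le r$, take $V=\sum_jV(y_j)$, of dimension at most $6r$. For fixed $\zeta,\eta$, apply (15) to $a(y)=\ell^y(X)-\ell^y(X')$ and average over $X,X'$. Since $D(y_j,V)\le D(y_j,V(y_j))$, we obtain

$$\max\big\{\|q-E_Vq\|^2,\ \|G_\zeta-E_VG_\zeta\|^2\big\}\le24e^{B^2/2}\sum_jZ(y_j)D(y_j,V(y_j)).$$

Each term of the sum has expectation $\mathbb ED(Y,V(Y))$. This proves the first statement. Taking a constant map proves (8).

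For regular $G$, let $V$ be the sum of leading $r$-dimensional eigenspaces of the six matrices $H(y_j)$. Apply (15) with $a(y)=Q_V\nabla\ell^y(x)$ and $v=G(x)$. Since $e^{\langle y,G\rangle}\le e^{B^2/2}\mathcal L^y$, integration over $x$ gives

$$\max\big\{\Delta'_{6r}(q),\ \Delta'_{6r}(G_\zeta)\big\}\le6e^{B^2/2}\sum_jZ(y_j)\sum_{i>r}\lambda_i(H(y_j)).$$

The right-hand side has expectation $36e^{B^2/2}b_r$. ∎

## Appendix B. Proof of Proposition 3.2

We identify a function $T:\mathbb R^d\to\mathbb R^{d\times d}$ with the operator $u\mapsto T(\cdot)u$ from $\mathbb R^d$ to $L^2(\gamma_d;\mathbb R^d)$. Its Hilbert–Schmidt norm is the $L^2$ norm $\|T\|$ of the function.

The proof has two parts. We first show that a random combination of symmetric matrix functions is far from low rank when no input direction dominates. We then rescale the Hessians of the $F_j$ so that no direction dominates.

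The fourth-moment step is standard for noncommutative Khintchine inequalities [10]. The use of symmetry is analogous to the monogamy of entanglement in quantum information. The rescaling is modelled on Tyler's scatter estimator [15] and Forster's transform [9].

**Lemma B.1.** Let $T_1,\dots,T_m$ be square-integrable functions with values in the symmetric $d\times d$ matrices. Suppose $\sum_jT_j^*T_j\preceq\delta I$ with $\delta>0$, and put $t=\sum_j\|T_j\|^2$. Then

$$\mathbb E\,\tau_r\Big(\sum_j\zeta_jT_j\Big)\ge\frac t8-2r\delta.$$

*Proof.* Let $w_1,\dots,w_n\in L^2(\gamma_d;\mathbb R^d)$ be orthonormal eigenvectors for the eigenvalues of $\sum_jT_jT_j^*$ that exceed $2\delta$. Let $\Pi$ be the projector on their span, and put $c_{ja}=T_j^*w_a\in\mathbb R^d$. The operator $L_j=\Pi T_j$ is the matrix function $\sum_aw_a(x)c_{ja}^\top$, and

$$\beta:=\sum_j\|L_j\|^2\ge2\delta n,\qquad\sum_{j,a}c_{ja}c_{ja}^\top=\sum_jT_j^*\Pi T_j\preceq\delta I.$$

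At every point $x$,

$$\sum_j\operatorname{trace}(L_j^2)=\sum_{j,a,b}\langle c_{ja},w_b\rangle\langle c_{jb},w_a\rangle\le\sum_{j,a,b}\langle c_{ja},w_b\rangle^2\le\delta\sum_b|w_b|^2.$$

The integral of the right-hand side is $\delta n\le\beta/2$. The pointwise symmetric parts of the $L_j$ therefore satisfy

$$\sum_j\big\|\tfrac12(L_j+L_j^\top)\big\|^2\le\tfrac12\big(\beta+\tfrac12\beta\big)=\tfrac34\beta.$$

Since each $T_j(x)$ is symmetric,

$$\beta=\sum_j\big\langle T_j,\tfrac12(L_j+L_j^\top)\big\rangle\le\big(\tfrac34\beta t\big)^{1/2}.$$

Hence $\beta\le3t/4$.

Put $S_j=(I-\Pi)T_j$ and $\sigma=\sum_j\|S_j\|^2=t-\beta\ge t/4$. We have $\sum_jS_j^*S_j\preceq\delta I$ and $\sum_jS_jS_j^*\preceq2\delta I$. For $S=\sum_j\zeta_jS_j$, Wick's formula gives

$$\mathbb E\|S^*S\|_F^2=\Big\|\sum_jS_j^*S_j\Big\|_F^2+\Big\|\sum_jS_jS_j^*\Big\|_F^2+\sum_{j,k}\operatorname{trace}\big((S_kS_j^*)^2\big).$$

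The last sum is at most $\sum_{j,k}\|S_kS_j^*\|_F^2$, which equals the first term. Thus $\mathbb E\|S^*S\|_F^2\le4\delta\sigma$.

The sum of the $r$ largest eigenvalues of $S^*S$ is at most $\sqrt r\,\|S^*S\|_F$. Consequently,

$$\mathbb E\tau_r(S)\ge\sigma-2\sqrt{r\delta\sigma}\ge\sigma/2-2r\delta\ge t/8-2r\delta.$$

Composition with the contraction $I-\Pi$ does not increase $\tau_r$, so the lemma follows. ∎

**Reduction to polynomials.** Truncating the Hermite expansion at a fixed total degree commutes with rotations and increases neither $\Delta_r$ nor $\Delta'_r$. It changes $\|R_VF\|$ by at most the $L^2$ truncation error, and $\|Q_V\nabla R_VF\|$ by at most the $H^1$ truncation error, uniformly in $V$. Since the minima over $V$ are attained, it suffices to treat polynomial $F$. For the same reason, we may replace $\mathbb E\Delta_r(F_\zeta)$, respectively $\mathbb E\Delta'_r(F_\zeta)$, by an arbitrary strict upper bound $\varepsilon$.

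Put $\delta=\varepsilon/(2r)$. Let $p=2$ for the first statement and $p=1$ for the second.

**Rescaling.** For a symmetric matrix $0\preceq M\preceq I$, define

$$N_Mf=\langle Mx,\nabla f\rangle-\operatorname{trace}(M\nabla^2f),\qquad T_Mf=M^{1/2}\big[(2+N_M)^{-p/2}\nabla^2f\big]M^{1/2},$$

where $N_M$ acts entrywise on matrices. In an eigenbasis of $M$, with eigenvalues $\mu_i$, we have $N_Mh_\alpha=s_\alpha h_\alpha$, where $s_\alpha=\sum_i\mu_i\alpha_i$. Set

$$K(M)=\sum_j\int\Phi_jM\Phi_j\,\mathrm d\gamma_d\succeq0,\qquad\Phi_j=(2+N_M)^{-p/2}\nabla^2F_j.$$

On the finite-dimensional space of polynomials of degree at most $\deg F$, the operator $N_M$ is nonnegative and linear in $M$. Hence $K$ is continuous. By Brouwer's theorem, the map $M\mapsto(I+K(M)/\delta)^{-1}$ has a fixed point in $\{0\preceq M\preceq I\}$. At this point, the operators $T_j=T_MF_j$ satisfy

$$\sum_jT_j^*T_j=M^{1/2}K(M)M^{1/2}=\delta(I-M)\preceq\delta I.\tag{16}$$

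In particular, $t=\sum_j\|T_j\|^2=\delta\operatorname{trace}(I-M)$.

Since $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-e_i}$, every polynomial $f$ satisfies

$$\|T_Mf\|^2=\sum_\alpha\kappa_\alpha\widehat f_\alpha^{\,2},\qquad\kappa_\alpha=\sum_{i,k}\frac{\mu_i\mu_k\,\alpha_i(\alpha_k-\mathbf 1_{i=k})}{(2+s_\alpha-\mu_i-\mu_k)^p},\tag{17}$$

where terms with zero numerator are omitted. The numerators add up to $s_\alpha^2-\sum_i\mu_i^2\alpha_i$. The denominators lie between $s_\alpha^p$ and $(2+s_\alpha)^p$.

**Upper bound on $t$.** Let $p=2$. Then $\kappa_\alpha\le1$, so $\|T_Mf\|\le\|f\|$. If $f=E_Uf$, the operator $T_Mf$ vanishes on every $u$ with $M^{1/2}u\perp U$, so its rank is at most $\dim U$. Therefore $\tau_r(T_Mf)\le\Delta_r(f)$.

Let $p=1$. Then $T_Mf$ is the composition of the three maps

$$u\mapsto M^{1/2}u,\qquad u\mapsto\langle u,\nabla f\rangle,\qquad h\mapsto(2+N_M)^{-1/2}M^{1/2}\nabla h.$$

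The first is a contraction. So is the third, because $\sum_i\mu_i\alpha_i/(2+s_\alpha-\mu_i)\le1$. The second has $\tau_r$ equal to $\Delta'_r(f)$. Therefore $\tau_r(T_Mf)\le\Delta'_r(f)$.

In both cases, Lemma B.1 and (16) give $\varepsilon\ge t/8-2r\delta$. Thus $t\le16\varepsilon$.

**Choice of the subspace.** Let $V$ be spanned by the eigenvectors of $M$ with $\mu_i\le1/2$. Then

$$\dim V\le2\operatorname{trace}(I-M)=2t/\delta\le64r.$$

Suppose $k_V(\alpha)\ge2$, and let $\mu_*$ be the largest $\mu_i$ with $\alpha_i\ge1$. Counted with multiplicity, at least two terms of $s_\alpha$ exceed $1/2$. Hence

$$s_\alpha\ge\mu_*+\tfrac12\ge\tfrac32\mu_*,\qquad s_\alpha\ge\tfrac12k_V(\alpha)\ge1.$$

The numerators in (17) therefore add up to at least $s_\alpha^2-\mu_*s_\alpha\ge s_\alpha^2/3$, and $2+s_\alpha\le3s_\alpha$.

For $p=2$ we obtain $\kappa_\alpha\ge1/27$, so $\|R_VF\|^2\le27t\le432\varepsilon$. For $p=1$ we obtain $\kappa_\alpha\ge k_V(\alpha)/18$, so $\|Q_V\nabla R_VF\|^2\le18t\le432\varepsilon$. ∎

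## Appendix C. Proof of Proposition 3.4

Condition on $P_Vx$, so that $g=g_V$ and $A=A_V$ are constant. All expectations and norms below are conditional.

Put $\overline G=g+Ax$, $\rho=R_VG$, $\bar q=\frac12|\overline G|^2$ and $h=\bar q-\mathbb E\bar q$. Then

$$\sigma^2:=\mathbb Eh^2=|A^\top g|^2+\tfrac12\|A^\top A\|_F^2,\qquad q-\bar q=\tfrac12\langle\rho,G+\overline G\rangle.$$

By Gaussian hypercontractivity [11], a polynomial $f$ of degree $k$ satisfies $\|f\|_{L^4}\le3^{k/2}\|f\|$. Thus $\|h\|_{L^4}\le3\sigma$. Applying the same inequality to the components of $\overline G$, together with Minkowski's inequality, gives $\|\overline G\|_{L^4}\le\sqrt3\,\|\overline G\|\le\sqrt3B$. Hence $\|G+\overline G\|_{L^4}\le3B$.

By Hölder's inequality,

$$\sigma^2=\mathbb E[hq]-\tfrac12\mathbb E\big[h\langle\rho,G+\overline G\rangle\big]\le\sigma\sqrt{\operatorname{Var}q}+\tfrac92\sigma B\|\rho\|.$$

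It follows that

$$|A^\top g|^2+\|A^\top A\|_F^2\le2\sigma^2\le4\operatorname{Var}q+81B^2\|\rho\|^2.$$

Integrating over $P_Vx$ completes the proof. ∎
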